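# AN ADDITION THEOREM FOR THE FRANK–WOLFE PROPERTY

Claude

*Autonomous unpublished manuscript*

A quadratic function either attains its infimum on a polyhedron or tends to $-\infty$ along a halfline in it. This alternative is not preserved by addition. We consider all sums of a piecewise polynomial of degree at most $k$ and continuous terms, of either sign, with prescribed two-sided growth rates. The rates are definable in an o-minimal structure; they may be powers, logarithms or exponentials. We find the necessary and sufficient condition for all these sums to attain their finite infima, and the stronger condition for all of them to satisfy the alternative. As a consequence we classify the families of univariate polynomials, and of signed real powers, whose separable programs obey the Frank–Wolfe theorem.

*Key words:* Frank–Wolfe Theorem, Existence of Minimizers, Cubic Programming, Separable Programming, Young's Inequality, Polyhedral Sets.

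## 1. Introduction

Frank and Wolfe [10] proved that a finite infimum of a quadratic function over a polyhedron is attained. Eaves [9] added that an infinite one is approached along a halfline. The quartic

$$x_1^2+(1-x_1x_2)^2 \tag{1.1}$$

of [10] has an unattained infimum, both in the plane and in the nonnegative quadrant.

Perold [20] asked what distinguishes quadratic functions. He introduced the class $\mathcal F$ of continuous functions satisfying the alternative of Frank, Wolfe and Eaves, and found a large subclass built from concave and coercive functions. He also observed that $\mathcal F$ is closed under affine substitutions but not under addition. Objective functions are usually assembled from terms, so one would like to know which terms may be added.

Several other subclasses are known. Andronov, Belousov and Shironin [1] proved attainment for cubics (see also Klatte [13]), and Bienstock, Del Pia and Hildebrand [4] supplied the halfline. Concave functions are treated in [12] and convex polynomials in [2]. General sufficient conditions are given in [3, 6], and other feasible sets are studied in [14, 16, 17]. The closest result on sums known to us is due to Lee, Li and Pham [15, Lemmas 3.1 and 4.2]. They prove attainment for a quadratic plus a continuous superquadratic function of some of the variables, and hence for a quadratic plus a convex polynomial.

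In this paper we solve the addition problem for terms specified by their growth. For power growth the answer is as follows. To a polynomial of degree at most $k$, add continuous terms which grow like powers with exponents in a set $S$, and subtract such terms with exponents in a set $T$. (Definition 3.1 makes this precise.) Let $S$, $T$ and $\{1,\dots,k\}$ be pairwise disjoint, which is necessary. Form all sums

$$\frac1{\alpha_1}+\dots+\frac1{\alpha_j},\qquad j\le k,\quad \alpha_i\in S\cup\{1,\dots,k\},\quad \alpha_i>i. \tag{1.2}$$

*All the resulting functions attain their finite infima on polyhedra if and only if no sum (1.2) equals $1$. All of them lie in $\mathcal F$ if and only if every sum (1.2) is less than $1$.*

No convexity or smoothness is assumed. For $S=T=\emptyset$ the criterion explains the classical boundary: for $k\le3$ no sum exceeds $\frac12+\frac13$, whereas $k=4$ admits $\frac12+\frac14+\frac14$. The identity $\frac12+\frac13+\frac16=1$ gives a new boundary, the sixth power, for the coercive terms that may be added to a cubic.

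The theorem for general growth rates is stated in Section 3 and proved in Sections 4 and 5. The proof uses none of the earlier existence theorems. Section 6 shows that the same obstructions already occur for exact powers and polynomials. It also shows that, among tame analytic functions, only polynomials of degree at most three can be freely added and subtracted within $\mathcal F$.

## 2. Notation and definitions

Write $\mathbf R_+=[0,\infty)$ and $t^+=\max(t,0)$. A *polyhedron* is a nonempty polyhedral convex set. A function on $\mathbf R^n$ is *piecewise* affine, or polynomial, if it is affine, or polynomial, on each of finitely many polyhedra covering $\mathbf R^n$. Such a function is continuous. For positive sequences, $u\gg v$ means $v/u\to0$.

A *descent halfline* of $f$ is a halfline along which $f\to-\infty$. We use two classes of continuous functions $f:\mathbf R^n\to\mathbf R$, with $n$ arbitrary:

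- $f\in\mathcal W$ if $f$ attains its infimum on every polyhedron on which it is bounded below;
- $f\in\mathcal F$ if, on every polyhedron, $f$ attains its infimum or has a descent halfline.

Thus $\mathcal F\subseteq\mathcal W$. Perold requires only that $f$ be unbounded below on the halfline. Our counterexamples are bounded below on every halfline of the polyhedron concerned, so the results hold for his definition too.

A class of continuous functions is *additive* if it contains the constants and is closed under sums, positive multiples and substitutions $f(x)\mapsto f(Mx+b)$. The matrix $M$ need not be square.

Fix an o-minimal expansion of the real exponential field, for instance that field itself [22], and call its definable functions *tame*. We need only the following facts [7]. Arithmetic operations, composition, inversion and differentiation preserve tameness. For every $m$, a tame function of one variable is $C^m$, monotone, and zero or of constant sign on some interval $(t_0,\infty)$. In particular it has a limit in $[-\infty,\infty]$.

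A *rate* is a tame increasing bijection $\Phi$ of $\mathbf R_+$. Examples are $t^\alpha$ with $\alpha>0$, $\log(1+t)$, $t\log(1+t)$ and $e^t-1$. For rates we write

$$\Psi\prec\Phi\quad\text{if }\ \Psi(ct)/\Phi(t)\to0\ \text{ as }t\to\infty,\text{ for every }c>0,$$

$$\Phi\preceq\Psi\quad\text{if }\ \Phi(t)\le c\Psi(ct)+c\ \text{ for some }c>0\text{ and all }t\ge0.$$

Since all the quotients have limits, exactly one of these two relations holds. Hence $\preceq$ is a total preorder with strict part $\prec$. Two rates are *equivalent* if each is $\preceq$ the other.

## 3. The classes $\mathcal K(k,A,B)$ and some examples

**Definition 3.1.** Let $A$ be a set of rates. An *$A$-term* is a function

$$g(x)=G(a_1(x),\dots,a_m(x)),$$

where the *arguments* $a_l$ are piecewise affine, $G:\mathbf R^m\to\mathbf R$ is continuous, and there are $\Psi_1,\dots,\Psi_m\in A$ and $c\ge1$ with

$$\frac1c\sum_l\Psi_l(|y_l|/c)-c\ \le\ G(y)\ \le\ c\sum_l\Psi_l(c|y_l|)+c\qquad(y\in\mathbf R^m). \tag{3.1}$$

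We call $\Psi_l$ the rate of $a_l$. Constants are allowed, with $m=0$. The function $G$ need not be tame.

**Definition 3.2.** Let $k\ge0$ be an integer and let $A,B$ be sets of rates. The class $\mathcal K(k,A,B)$ consists of all functions

$$f=p+g-h,$$

where $p$ is piecewise polynomial of degree at most $k$, $g$ is an $A$-term and $h$ is a $B$-term. The triple $(k,A,B)$ is *separated* if no rate in $A$ is equivalent to one in $B$, and no rate in $A\cup B$ is equivalent to one of $t,\dots,t^k$.

A sum of $A$-terms is an $A$-term, as one sees by joining the lists of arguments. Hence $\mathcal K(k,A,B)$ is additive.

**Definition 3.3.** Put $A_k=A\cup\{t,\dots,t^k\}$. A *staircase* is a sequence $(\Phi_1,\dots,\Phi_j)$ in $A_k$, with $1\le j\le k$, such that $t^i\prec\Phi_i$ for each $i$. Repetitions are allowed. Its *index* is

$$\kappa=\lim_{s\to\infty}\frac{\Phi_1^{-1}(s)\cdots\Phi_j^{-1}(s)}{s}\in[0,\infty].$$

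Products of inverse functions are familiar from the generalized Young inequality for Orlicz spaces [18]. For $\Phi_i=t^{\alpha_i}$ the index is $0$, $1$ or $\infty$ according as $\sum1/\alpha_i$ is less than, equal to or greater than $1$.

Our main result is the following.

**Theorem 3.4.** (a) *$\mathcal K(k,A,B)\subseteq\mathcal W$ if and only if $(k,A,B)$ is separated and every staircase has index $0$ or $\infty$.*

(b) *$\mathcal K(k,A,B)\subseteq\mathcal F$ if and only if $(k,A,B)$ is separated and every staircase has index $0$.*

Either condition forces $k\le3$, because of the staircase $(t^2,t^4,t^4)$. Apart from separation, there is no condition on $B$.

**Examples 3.5.** (i) For any norm and any rate $\Phi$, the function $\Phi(\|Mx+b\|)$ is a $\{\Phi\}$-term. So is $\sum_i\Phi(x_i^+)$.

(ii) A staircase of length one has index $0$. For $k\le1$, separation therefore suffices. This covers Perold's differences of unequal powers of semidefinite quadratic forms [20, Examples 3.2(iv)]. Any number of such powers may now be combined, in overlapping variables, provided no exponent occurs with both signs.

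(iii) Take $k=2$. A quadratic plus terms of rates $t^\alpha$ and $t^\beta$, where $1<\alpha<2<\beta$, always lies in $\mathcal F$ if $1/\alpha+1/\beta<1$. If $1/\alpha+1/\beta>1$, it always lies in $\mathcal W$ but need not lie in $\mathcal F$. In the case of equality, attainment can fail.

(iv) Take $k=2$ and $A=\{t\log(1+t),\Phi\}$, so that entropy terms are admitted. The class lies in $\mathcal W$ but not in $\mathcal F$ for $\Phi=t^4$. It does not lie in $\mathcal W$ for $\Phi=e^t-1$. It lies in $\mathcal F$ for $\Phi=e^{t^2}-1$.

(v) Take $k=3$, $B=\emptyset$ and $A=\{t^\alpha\}$ with $\alpha\notin\{1,2,3\}$. The class lies in $\mathcal F$ exactly when $\alpha\notin(1,\frac32]\cup(3,6]$. It lies in $\mathcal W$ exactly when $\alpha\notin\{\frac32,4,6\}$.

## 4. Preliminary results

We first choose coordinates in which a given sequence moves on distinct scales. The expansion along successive limit directions is well known; see [8, 11], and [5] for a related argument for cubics. We need a version in which a whole coordinate region is feasible.

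**Lemma 4.1.** *Let $z^\nu$ be a sequence in a polyhedron $C\subseteq\mathbf R^n$. After passing to a subsequence, there are integers $0\le r\le N$, an affine map $\theta:\mathbf R^N\to\mathbf R^n$ and points $x^\nu$ with positive coordinates such that $z^\nu=\theta(x^\nu)$,*

$$x_1^\nu\gg\dots\gg x_r^\nu\gg1\gg x_{r+1}^\nu\gg\dots\gg x_N^\nu, \tag{4.1}$$

*and $\theta$ maps $D=\mathbf R_+^r\times[0,1]^{N-r}$ into $C$.*

**Proof.** We pass to subsequences freely and omit $\nu$. If $z$ is unbounded, we may assume that $\|z\|\to\infty$ and $z/\|z\|\to w_1$. Put $\tau_1=w_1^{\mathrm T}z$. The remainder $z-\tau_1w_1$ is $o(\tau_1)$ and is orthogonal to $w_1$. Repeat with the remainder until it is bounded, which takes $r\le n$ steps. Subtract its limit $w_0$, and continue extracting limit directions until the remainder is zero. This gives

$$z=\sum_{i\le r}\tau_iw_i+w_0+\sum_{r<i\le N}\tau_iw_i,$$

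where the $\tau_i$ are positive and ordered as in (4.1).

Let $\ell(z)=a^{\mathrm T}z+b\ge0$ be one of the inequalities defining $C$. In the list

$$a^{\mathrm T}w_1,\dots,a^{\mathrm T}w_r,\ \ell(w_0),\ a^{\mathrm T}w_{r+1},\dots,a^{\mathrm T}w_N$$

the first nonzero entry, if any, is positive. For $L>0$ put

$$d_i=\sum_{1\le m\le i}L^{i-m}w_m\quad(i\le r),\qquad d_i=\sum_{r<m\le i}L^{i-m}w_m\quad(i>r),\qquad \bar z=w_0+Ld_r,$$

with $d_0=0$. For large $L$, every defining inequality satisfies $a^{\mathrm T}d_i\ge0$ for $i\le r$ and $\ell(\bar z)\ge0$. Moreover $\ell(\bar z)=0$ only if the first $r+1$ entries of its list vanish, and then $a^{\mathrm T}d_i\ge0$ for all $i$. Hence for small $\varepsilon>0$ the map

$$\theta(y)=\bar z+\sum_{i\le r}y_id_i+\varepsilon\sum_{i>r}y_id_i$$

sends $D$ into $C$.

Finally $z=\bar z+\sum\tau_i'd_i$, where $\tau_r'=\tau_r-L$, $\tau_N'=\tau_N$ if $N>r$, and $\tau_i'=\tau_i-L\tau_{i+1}$ otherwise. Since $\tau_i'/\tau_i\to1$, we obtain (4.1). ∎

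Call a monomial *mixed* if it involves at least two different variables. The next observation is the property of degree three on which the proof rests.

**Lemma 4.2.** *Let $\mu\ne\mu'$ be monomials of degree at most three. Suppose that $\mu'$ is mixed and that all its variables occur in $\mu$. Then $\mu'/\mu=u/v$, where $u\ne v$ and each of $u,v$ is either $1$ or a variable of $\mu$. In particular, $\mu'/\mu$ tends to $0$ or $\infty$ along any sequence satisfying (4.1).*

**Proof.** Both monomials are divisible by the product of two different variables of $\mu'$. The quotients are different and have degree at most one. ∎

The last lemma is needed only for the application to convex polynomials. Its first part, the splitting off of a quadratic, is also in [15, Lemmas 2.5 and 2.6]. Its second part is an analogue at infinity of Schulz's local normal form [21]. For a convex polynomial $g$, let $\Delta(g)$ be the set of degrees greater than $2$ of its restrictions to lines. These degrees are even.

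**Lemma 4.3.** *A convex polynomial $g$ is the sum of a polynomial of degree at most two and a $\{t^d:d\in\Delta(g)\}$-term.*

**Proof.** Subtracting an affine function, assume $g\ge0=g(0)$. Let $d(w)$ be the degree of $t\mapsto g(tw)$, taken to be $0$ if this polynomial vanishes. By convexity, $V_d=\{w:d(w)\le d\}$ is a subspace. Choose coordinates in which every $V_d$ is spanned by unit vectors, and put $d_i=d(e_i)$. Convexity also gives

$$0\le g(x)\le c\Big(1+\sum|x_i|^{d_i}\Big). \tag{4.2}$$

Write $x=(u,v)$, where $u$ collects the coordinates with $d_i\ge4$. By (4.2),

$$g(u,v)=v^{\mathrm T}Q(u)v+b(u)^{\mathrm T}v+G(u).$$

The function $v^{\mathrm T}Q(u)v=\lim_{\lambda\to\infty}g(u,\lambda v)/\lambda^2$ is convex and vanishes on the subspace $v=0$. It is therefore independent of $u$. It follows that $b(u)^{\mathrm T}v=\lim_{\lambda\to\infty}(g(u,\lambda v)-\lambda^2v^{\mathrm T}Qv)/\lambda$ is convex in $u$. Replacing $v$ by $-v$ shows that $b$ is affine. Thus $g-G$ has degree at most two.

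It remains to bound $G$ from below. Let $\delta_\sigma$ multiply each $u_i$ by $\sigma^{1/d_i}$. The expression $G(\delta_\sigma u)/\sigma$ is a finite sum of powers of $\sigma$ with polynomial coefficients. By (4.2), no positive power occurs. So it converges locally uniformly, as $\sigma\to\infty$, to a convex polynomial $G_\infty\ge0$.

The zero set of $G_\infty$ is convex and algebraic and contains $0$, so it is a subspace. It is invariant under every $\delta_\sigma$. If it were nontrivial, it would contain some $w\ne0$ supported on coordinates with a common value $d_i=d$. But then $w\notin V_{d-1}$, so $G_\infty(w)=\lim g(tw,0)/t^d>0$. Hence $G_\infty$ is positive on the compact set $\sum|u_i|^{d_i}=1$. This gives $G(u)\ge\varepsilon\sum|u_i|^{d_i}$ for some $\varepsilon>0$ and all large $u$. ∎

## 5. Proof of the main result

### Sufficiency

We prove a slightly stronger statement. Applied to a minimizing sequence, it gives sufficiency in both parts of Theorem 3.4.

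**Theorem 5.1.** *Let $(k,A,B)$ be separated, let $f=p+g-h\in\mathcal K(k,A,B)$, and let $C$ be a polyhedron. Assume one of the following:*

(I) *$f$ is bounded below on $C$, and every staircase has index $0$ or $\infty$;*

(II) *$f$ has no descent halfline in $C$, and every staircase has index $0$.*

*If $z^\nu\in C$ and $f(z^\nu)$ is bounded above, then there are $\bar z\in C$ and a subsequence along which $\liminf f(z^\nu)\ge f(\bar z)$ and $a(z^\nu)\to a(\bar z)$ for every argument $a$ of $g$ and $h$.*

The idea is that, in the coordinates of Lemma 4.1, all the largest contributions to $f$ are positive and so cannot cancel.

**Proof.** In both cases $k\le3$ and there is no descent halfline.

*Step 1: Coordinates.* Cover $C$ by finitely many subpolyhedra on each of which $p$ is a polynomial and every argument is affine and does not change sign. A subsequence lies in one of them. Changing the signs of variables in (3.1), we may assume that all arguments are nonnegative there.

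Apply Lemma 4.1 and compose with $\theta$. Hypothesis (I) or (II) is inherited. We may thus assume that $C=D$, that $p$ is a polynomial, that the arguments are affine and nonnegative on $D$, and that the sequence $x=x^\nu$ satisfies (4.1). We shall show that $\bar z=0$ will do.

Call an index $i$, and its variable, *large* if $i\le r$ and *small* otherwise. If a large variable $y_i$ has coefficient $\beta\ne0$ in an argument $a$, then nonnegativity on $D$ gives

$$\beta>0,\qquad a(y)\ge\beta y_i\quad(y\in D). \tag{5.1}$$

*Step 2: The rate of a variable.* Say that a rate is *attached* to a large index $i$ if it is the rate of an argument of $g$ or $h$ involving $y_i$, or if it is $t^m$ and the monomial $y_i^m$ occurs in $p$. Let $E$ be the set of large indices with an attached rate. For $i\in E$, choose an attached rate $\Phi_i$ that is greatest for $\preceq$.

By separation, the attached rates equivalent to $\Phi_i$ all come from $g$, or all come from $h$, or come from a single power $y_i^m$. If they came from $h$, or from a power with a negative coefficient, then (3.1) would give $f(\tau e_i)\to-\infty$ as $\tau\to\infty$. Therefore $\Phi_i\in A_k$, and

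$$\Psi\prec\Phi_i\quad\text{if $\Psi$ is attached to $i$ through $h$ or through a power with negative coefficient.} \tag{5.2}$$

Define the sequence

$$s=1+|g(x)|+|h(x)|+\sum_\mu\mu(x),$$

where $\mu$ runs over the nonconstant monomials occurring in $p$, without their coefficients. Let $p^*$ be the sum of the mixed terms of $p$. There is a constant $c\ge1$ such that

$$\Phi_i(x_i/c)\le cs\qquad(i\in E), \tag{5.3}$$

$$f(y)\le p^*(y)+c+c\sum_{i\in E}\Phi_i(cy_i)\qquad(y\in D). \tag{5.4}$$

Indeed, (5.3) is immediate if $\Phi_i$ comes from a power, and follows from (3.1) and (5.1) if it comes from $g$. For (5.4), note that $-h$ and the small variables are bounded above. Each argument is at most a constant times the maximum of $1$ and its large variables. Now use (3.1) and the fact that every rate attached to $i$ is $\preceq\Phi_i$.

Pass to a subsequence on which $s$ has a limit in $[1,\infty]$ and each $\mu(x)/s$ converges. Call $\mu$ *dominant* if $\lim\mu(x)/s>0$.

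*Step 3: Every dominant monomial has a positive coefficient.* Suppose that $\mu$ is dominant and has coefficient $-\beta<0$. Since $s\ge1$, it contains a large variable. It is not a power $y_i^m$, because (5.2) and (5.3) would then give $x_i^m=o(s)$. So $\mu$ is mixed.

Let $J$ be the set of indices occurring in $\mu$. Any other mixed monomial $\mu'$ of $p$ with all its indices in $J$ satisfies $\mu'(x)\le s=O(\mu(x))$. By Lemma 4.2,

$$\mu'(x)=o(s). \tag{5.5}$$

List the large factors of $\mu$, with multiplicity, as $y_{i_1},\dots,y_{i_j}$, where $i_1\le\dots\le i_j$ and $1\le j\le k$.

*Case* (I). We claim that $J\subseteq E$ and that, on a subsequence and for some $c_1\ge1$,

$$\Phi_i(c_1x_i)\ge s/c_1\qquad(i\in J). \tag{5.6}$$

Treat the indices of $J$ in turn. If the claim fails at an index $l$, then either $l\notin E$, or $\Phi_l(\lambda x_l)=o(s)$ for every fixed $\lambda$. Fix $\lambda\ge1$ and put

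$$y_l=\lambda x_l,\qquad y_i=x_i/c^2\quad(i\in J\setminus\{l\}),\qquad y_i=0\quad(i\notin J).$$

Then $y\in D$ for large $\nu$. By (5.3)–(5.5),

$$f(y)\le-\beta\lambda c^{-4}\mu(x)+(c+2c^2)s+o(s).$$

So $\limsup f(y)/s$ can be made arbitrarily negative by the choice of $\lambda$. This contradicts $f(y)/s\ge\min(0,\inf_Df)$ and proves the claim.

In particular $\mu=y_{i_1}\cdots y_{i_j}$ and $s\to\infty$. For each $q\le j$ we have $x_{i_q}^{\,q}=o(\mu(x))$. For $q<j$ this holds because $x_{i_j}\to\infty$, and for $q=j$ because $\mu$ is mixed. By (5.6), $\Phi_{i_q}\preceq t^q$ is then impossible. Hence $(\Phi_{i_1},\dots,\Phi_{i_j})$ is a staircase. From (5.3) and (5.6),

$$c_1^{-j}\prod_q\Phi_{i_q}^{-1}(s/c_1)\ \le\ \mu(x)\ \le\ c^j\prod_q\Phi_{i_q}^{-1}(cs).$$

Since $\mu(x)/s$ has a finite positive limit, the index is finite and positive. This contradicts (I).

*Case* (II). We claim that for each $q\le j$ there is $\Psi_q\in A_k$ such that, for large $\nu$,

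$$t^q\prec\Psi_q,\qquad\Psi_q(x_{i_q}/c)\le cs. \tag{5.7}$$

If $i_q=i_{q+1}$, a rate that serves for $q+1$ also serves for $q$. So assume that $q=j$ or $i_q<i_{q+1}$. Put $I=\{i_1,\dots,i_q\}$, and call the total degree in the variables indexed by $I$ the *$I$-degree*. Then $\mu$ has $I$-degree $q$.

If $t^q\prec\Phi_i$ for some $i\in I\cap E$, take $\Psi_q=\Phi_i$. Then (5.7) follows from (5.3), since $x_{i_q}\le x_i$. Otherwise every rate attached to an index in $I$ is $\preceq t^q$. We show that this produces a descent halfline.

Consider the monomials of $p$ with all their indices in $J$. None has $I$-degree greater than $q$. For powers of one variable this is the assumption just made. For a mixed monomial $\mu'$ of greater $I$-degree, Lemma 4.2 would give $\mu'/\mu=u/v$, where $u$ is a variable indexed by $I$, and $v$ is $1$ or a variable indexed by $J\setminus I$. This ratio tends to $\infty$ along the sequence, contrary to (5.5).

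Let $p_q$ be the sum of the terms of $p$ that have all their indices in $J$ and have $I$-degree $q$. It consists of $-\beta\mu$, other mixed terms, and multiples of powers $y_i^q$ with $i\in I$. Let $l=\max J$. If $l\in I$, then $I=J$ and $q=j$, so $x_l^q=o(\mu(x))$ because $\mu$ is mixed. For fixed $\lambda\ge1$, put $y_l=\lambda x_l$, $y_i=x_i$ for the other $i\in J$, and $y_i=0$ outside $J$. Whether or not $l\in I$, (5.5) gives

$$p_q(y)\le-\beta\lambda\mu(x)+c_2s+o(s),$$

with $c_2$ independent of $\lambda$. Taking first $\lambda$ and then $\nu$ large, we obtain one point $y\in D$, supported on $J$, with $p_q(y)<0$.

Multiply the coordinates of this point that are indexed by $I$ by $\tau\ge0$. This describes a halfline in $D$, on which $p=p_q(y)\tau^q+O(\tau^{q-1})$. The rates attached to $I$ through $g$ are $\preceq t^q$, and hence $\prec t^q$ by separation. So $g\le o(\tau^q)$ on the halfline. As $-h$ is bounded above, this is a descent halfline. The contradiction proves (5.7).

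Now $(\Psi_1,\dots,\Psi_j)$ is a staircase, and (5.7) shows that $s\to\infty$. The index is $0$, so

$$\mu(x)\le x_{i_1}\cdots x_{i_j}\le c^j\prod_q\Psi_q^{-1}(cs)=o(s).$$

This contradicts dominance and completes Step 3.

*Step 4: Conclusion.* An argument of $h$ is either bounded along the sequence or is $O(x_i)$, where $i$ is its least large index. By (3.1), (5.2) and (5.3), $|h(x)|\le o(s)+O(1)$. Also $g(x)=|g(x)|+O(1)$, since $g$ is bounded below.

Suppose that $s\to\infty$. Writing $\beta_\mu>0$ for the coefficients of the dominant monomials, we have

$$f(x)=|g(x)|+\sum_{\mu\ \text{dominant}}\beta_\mu\mu(x)+o(s),\qquad s=|g(x)|+\sum_{\mu\ \text{dominant}}\mu(x)+o(s).$$

Hence $f(x)\to+\infty$, contrary to hypothesis.

So $s$ is bounded, and (5.3) gives $E=\emptyset$. The arguments therefore involve only small variables and converge to their values at $0$. By continuity, $g(x)-h(x)\to g(0)-h(0)$. The nonconstant monomials that are not dominant tend to $0$, and the dominant ones contribute positively. Thus $\liminf f(x)\ge f(0)$. ∎

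### Necessity

Write $\mathcal K=\mathcal K(k,A,B)$. If $k\ge4$, then $\mathcal K$ contains (1.1). So let $k\le3$.

*The triple is not separated.* Suppose that a rate in $A$ is equivalent to some $\Psi\in B\cup\{t,\dots,t^k\}$. Then $\Psi(|y|)+1/(1+|y|)$ is an $A$-term, and $-\Psi(|y|)\in\mathcal K$. If instead a rate in $B$ is equivalent to $t^m$ with $1\le m\le k$, then $|y|^m-1/(1+|y|)$ is a $B$-term. In both cases $\mathcal K$ contains $1/(1+|y|)$, which is not in $\mathcal W$.

*A staircase $(\Phi_1,\dots,\Phi_j)$ has index $\infty$.* The function

$$f(y)=\sum_{i=1}^j\Phi_i(y_i^+)-y_1\cdots y_j \tag{5.8}$$

belongs to $\mathcal K$. It tends to $-\infty$ along the curve $y_i=\Phi_i^{-1}(s)$ in $\mathbf R_+^j$. Consider a halfline in $\mathbf R^j_+$ on which exactly $q$ coordinates vary. On it the product has degree at most $q$. One of the varying coordinates has index $i\ge q$, and then $t^q\prec\Phi_i$. Thus $f\to+\infty$ on every such halfline, and $f\notin\mathcal F$.

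*A staircase has index $\kappa\in(0,\infty)$.* Its length $j$ is at least $2$. It contains some $\Phi\in A$, since staircases made from $t,t^2,t^3$ alone have index $0$. Call its other members $\Psi_1,\dots,\Psi_{j-1}$ and put $\Theta=\prod\Psi_i^{-1}$. For large $s$,

$$\kappa s/2\le\Theta(s)\Phi^{-1}(s)\le2\kappa s. \tag{5.9}$$

For $z\ge0$ define

$$\gamma(z)=\max_{y\in\mathbf R_+^{j-1}}\Big(z\,y_1\cdots y_{j-1}-\sum\Psi_i(y_i)\Big).$$

With $s=\sum\Psi_i(y_i)$, the expression maximized is at most $z\Theta(s)-s$. Since $\Theta(s)=o(s)$, we may restrict $y$ to a compact set when $z$ is bounded. So the maximum exists and $\gamma$ is continuous.

Let $z$ be large and put $\sigma=\Phi(2\kappa z)$. By (5.9), $z\Theta(s)\le s$ for $s\ge\sigma$. Hence $\gamma(z)\le z\Theta(\sigma)\le\sigma$. In the other direction, take $s=\Phi(\kappa z/(2j))$ and $y_i=\Psi_i^{-1}(s)$. Then $z\Theta(s)\ge js$, so $\gamma(z)\ge s$. We have shown that

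$$\Phi(\kappa z/(2j))\le\gamma(z)\le\Phi(2\kappa z)$$

for large $z$. Consequently

$$f(y,z)=\gamma(|z|)+\frac1{1+|z|}+\sum\Psi_i(y_i^+)-z\,y_1\cdots y_{j-1}$$

belongs to $\mathcal K$. For $z\ge0$, its minimum over $y\ge0$ is $1/(1+z)$. Its infimum on $\mathbf R^j_+$ is therefore $0$ and is not attained. This completes the proof of Theorem 3.4. ∎

## 6. Consequences and converses

We begin with two consequences for cubics. Both are sharp because of the identity

$$\min_{x\in\mathbf R,\ y\ge0}\ (x^2-2xyu+y^3)=-\tfrac4{27}u^6. \tag{6.1}$$

**Corollary 6.1.** *Let $g,h$ be convex polynomials with $\Delta(g)\cap\Delta(h)=\emptyset$. Then $p+g-h\in\mathcal F$ for every polynomial $p$ of degree at most two. If $4,6\notin\Delta(g)$, this holds for every $p$ of degree at most three. If $\Delta(g)$ contains $4$ or $6$, then $p+g\notin\mathcal F$ for some cubic $p$ involving two additional variables.*

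**Proof.** The first two assertions follow from Lemma 4.3 and Theorem 3.4, since $\frac12+\frac14<1$ and $\frac12+\frac13+\frac18<1$.

For the last, let $\varphi(u)$ be a restriction of $g$ to a line, of degree $4$ or $6$. On the set $y\ge0$, the function $x^2-2\lambda xyu+y^3+\varphi(u)$ tends to $+\infty$ along every halfline. By (6.1) it is unbounded below for large $\lambda$. ∎

**Corollary 6.2.** *Let $p$ be a polynomial of degree at most three and let $M$ be a matrix.*

(a) *Let $C$ be a polyhedron, and suppose that $v(u)=\inf\{p(x):x\in C,\ Mx=u\}$ is finite for all $u\in MC$. Then $v$ is lower semicontinuous on $MC$, and $v(u)\ge-c(1+\|u\|)^6$ for some $c$.*

(b) *If $G$ is continuous and $G(u)/\|u\|^6\to\infty$ as $\|u\|\to\infty$, then $p(x)+G(Mx)\in\mathcal F$.*

*The exponent $6$ cannot be lowered in either statement.*

**Proof.** (a) Let $\alpha>6$. The function $f=p+\|Mx\|^\alpha$ tends to $+\infty$ on halflines along which $Mx$ varies, and is bounded below on the other halflines of $C$. By Example 3.5(v), it is bounded below on $C$. So the semialgebraic function $R\mapsto\sup\{(-v(u))^+:u\in MC,\ \|u\|\le R\}$ is $O(R^\alpha)$ for every $\alpha>6$. It is eventually zero or asymptotic to a multiple of a power, and hence it is $O(R^6)$.

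Next let $u^\nu\to u$ in $MC$ with $v(u^\nu)\to\rho<\infty$. Choose $x^\nu\in C$ with $Mx^\nu=u^\nu$ and $p(x^\nu)\to\rho$. Theorem 5.1, applied to $f$, gives $\bar x\in C$ with $M\bar x=u$ and $p(\bar x)\le\rho$. Thus $v(u)\le\rho$.

(b) Fix $C$. By Theorem 3.4, $p\in\mathcal F$. If $v(u)=-\infty$ for some $u$, the corresponding fibre contains a descent halfline. Otherwise the infimum over every fibre is attained, and by (a) the function $v+G$ is lower semicontinuous and coercive on the closed set $MC$.

Sharpness follows from (6.1) and the example in the preceding proof. ∎

The necessity proof in Section 5 used the freedom to choose the function $G$ in a term. We now show that exact polynomials and powers meet the same obstructions. Two remarks are needed.

First, let $\mathcal K\subseteq\mathcal W$ be additive. Let $\widehat{\mathcal K}$ consist of the continuous functions $x\mapsto\min_{y\in Y}f(x,y)$, where $f\in\mathcal K$, $Y$ is a polyhedron, and the minimum is attained for every $x$. Then $\widehat{\mathcal K}$ contains $\mathcal K$. It is additive, as one sees by taking products of the sets $Y$. It lies in $\mathcal W$, as one sees by minimizing $f$ over $C\times Y$.

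The second remark is a lemma.

**Lemma 6.3.** *If an additive class contains two univariate polynomials of degree $d\ge1$ whose leading coefficients have opposite signs, then it contains all polynomials of degree at most $d$, in any number of variables.*

**Proof.** Its members in the space of polynomials of degree at most $d$ on $\mathbf R^n$ form a convex cone. Let $\ell$ be affine. Letting $\lambda\to\infty$ in $\lambda^{-d}\varphi(\lambda\ell)$, for each of the two given polynomials $\varphi$, shows that $\pm\ell^d$ lie in the closure of this cone. These powers span the space. A dense convex subset of a finite-dimensional space is the whole space. ∎

The additive class generated by a set $\Gamma$ of univariate functions consists of the sums $c_0+\sum c_i\varphi_i(\ell_i(x))$, with $c_i>0$ for $i\ge1$, $\varphi_i\in\Gamma$ and $\ell_i$ affine. Minimizing these over polyhedra is separable programming with costs from $\Gamma$.

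**Theorem 6.4.** *Let $\Gamma$ be any set of univariate polynomials, and let $\mathcal K$ be the additive class it generates. Each of the inclusions $\mathcal K\subseteq\mathcal W$ and $\mathcal K\subseteq\mathcal F$ is equivalent to the following three conditions together:*

(i) *no member of $\Gamma$ has odd degree greater than $3$;*

(ii) *for each even $d\ge4$, the members of degree $d$ have leading coefficients of one sign;*

(iii) *if some member has degree $3$, then no member of degree $4$ or $6$ has a positive leading coefficient.*

**Proof.** Assume (i)–(iii). Let $A$ and $B$ consist of the rates $t^d$, $d\ge4$, for which degree $d$ occurs with positive and with negative leading coefficient, respectively. Take $k=3$ if degree $3$ occurs, and $k=2$ otherwise. Then $\mathcal K\subseteq\mathcal K(k,A,B)\subseteq\mathcal F$, by the inequalities used in Corollary 6.1.

Conversely let $\mathcal K\subseteq\mathcal W$. If (i) or (ii) failed, Lemma 6.3 would put (1.1) in $\mathcal K$; in the case of (i), use $\varphi(t)$ and $\varphi(-t)$. If degree $3$ occurs, the lemma shows that $\mathcal K$ contains all cubics. Then $\widehat{\mathcal K}$ contains $-u^4=\min_x(x^2-2xu^2)$ and, by (6.1), $-u^6$. A failure of (iii) would now put (1.1) in $\widehat{\mathcal K}$. ∎

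In particular, (i)–(iii) hold for the restrictions to lines of *every* additive class of multivariate polynomials contained in $\mathcal W$.

**Theorem 6.5.** *Let $S,T\subseteq(0,\infty)$ be arbitrary. Let $\mathcal K$ be the additive class generated by the functions $(t^+)^\alpha$, $\alpha\in S$, and $-(t^+)^\beta$, $\beta\in T$. If $S\cap T\not\subseteq\{1,2,3\}$, then $\mathcal K\not\subseteq\mathcal W$. Otherwise put $k=\max((S\cap T)\cup\{0\})$. Then $\mathcal K\subseteq\mathcal W$ if and only if no sum (1.2) equals $1$, and $\mathcal K\subseteq\mathcal F$ if and only if every sum (1.2) is less than $1$.*

**Proof.** Suppose that an additive class in $\mathcal W$ contains $\pm(t^+)^\alpha$. If $\alpha$ is not an integer, a forward difference of $t^\alpha$ of order greater than $\alpha$ has constant nonzero sign on $[1,\infty)$ and tends to $0$. It or its negative then has an unattained infimum. So $\alpha$ is an integer. The class then contains $\pm t^\alpha$, and hence all polynomials of degree at most $\alpha$. By (1.1), $\alpha\in\{1,2,3\}$. This proves the first assertion. In the remaining case, Lemma 6.3 likewise shows that $\mathcal K$ contains all polynomials of degree at most $k$.

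Sufficiency follows from Theorem 3.4, on placing the powers with exponents $1,\dots,k$ in the piecewise polynomial part. If a sum (1.2) exceeds $1$, the restriction of (5.8) to $\mathbf R_+^j$ is that of a member of $\mathcal K$, so $\mathcal K\not\subseteq\mathcal F$.

Finally, suppose that a sum equals $1$ and that $\mathcal K\subseteq\mathcal W$. Some $\alpha_i$ in this sum lies outside $\{1,2,3\}$, and hence in $S$. Young's inequality and its case of equality give

$$\min_{y\ge0}\Big(\sum_{l\ne i}\frac{y_l^{\alpha_l}}{\alpha_l}-t\prod_{l\ne i}y_l\Big)=-\frac{(t^+)^{\alpha_i}}{\alpha_i}.$$

So $\widehat{\mathcal K}$ contains $\pm(t^+)^{\alpha_i}$, contrary to the first paragraph. ∎

In Definition 3.2 only the piecewise polynomial part may grow at one rate with both signs. Our last theorem shows that, among tame functions, the freedom to occur with both signs is confined to those that are eventually cubic.

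**Theorem 6.6.** *Let $f:\mathbf R^n\to\mathbf R$ be continuous and tame, and suppose that the additive class generated by $f$ and $-f$ lies in $\mathcal F$. Then on each halfline $f$ eventually coincides with a polynomial of degree at most three. If $f$ is real analytic, it is such a polynomial.*

*Conversely, if a continuous $\varphi:\mathbf R\to\mathbf R$ coincides with polynomials of degree at most three near $+\infty$ and near $-\infty$, then $\varphi$ and $-\varphi$ generate an additive class in $\mathcal F$.*

**Proof.** Let $\varphi$ be the restriction of $f$ to a line. Every linear combination of affine substitutions of $\varphi$ lies in $\mathcal F$. We study $\varphi$ near $+\infty$.

Suppose first that $\varphi=O(t^{m-1})$ for some integer $m\ge1$. Then the limit of $\varphi^{(m)}$ is $0$. If $\varphi^{(m)}$ is not eventually zero, the $m$th forward difference of $\varphi$ tends to $0$ with constant nonzero sign, which contradicts attainment. So $\varphi$ equals a polynomial $\pi$ on some interval $[t_0,\infty)$.

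Suppose that $\pi$ has degree $d\ge4$. Consider the affine functions $\ell=\beta_0+\beta_1x_1+\beta_2x_2$ with $\beta_0>t_0$ and $\beta_1,\beta_2>0$. The polynomials $\pi(\ell)$ span the bivariate polynomials of degree at most $d$. Indeed, a linear functional vanishing on them vanishes on $\pi(\ell)$ for every affine $\ell$, and hence on every $\ell^d$. So a combination of the functions $\varphi(\ell)$ equals (1.1) on $\mathbf R_+^2$, a contradiction.

It remains to exclude faster growth. Changing sign, suppose that $\varphi(t)/t^m\to\infty$ for all $m$. Put $\omega=\varphi'/\varphi$ and $\omega_0=\lim\omega$. Then $t\omega(t)\to\infty$, so $\varphi(\lambda t)/\varphi(t)\to\infty$ for every $\lambda>1$.

If $\omega_0\in\{0,\infty\}$, consider on $\mathbf R_+^2$ the function

$$F(x,y)=\varphi(x+2y)-5\varphi(x+y)+6\varphi(x).$$

On a halfline along which $y\to\infty$, the first term dominates. It also dominates when $y>0$ is fixed and $\omega_0=\infty$. On the remaining halflines $F/\varphi(x)\to2$. Thus $F$ is bounded below on every halfline.

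Now $\rho=1/\omega$ satisfies $\rho(t)/t\to0$, and so $\rho'\to0$. Put $y=\rho(x)\log\frac52$. Then $\rho(u)/\rho(x)\to1$ uniformly for $x\le u\le x+2y$. Hence $\varphi(x+iy)/\varphi(x)\to(\frac52)^i$ for $i=1,2$, and $F/\varphi(x)\to-\frac14$. So $F$ is unbounded below, and $F\notin\mathcal F$.

If $0<\omega_0<\infty$, consider on $\mathbf R_+\times[0,1]$ the function

$$F(x,y)=\big[\varphi(3x+2y)-2\varphi(3x+y)+\varphi(3x)\big]-\big[\varphi(2x+y)-\varphi(2x)\big].$$

We have $\varphi'/\varphi\to\omega_0$ and $\varphi''/\varphi=\omega^2+\omega'\to\omega_0^2$. For large $x$, the two brackets therefore lie between positive constant multiples of $y^2\varphi(3x)$ and of $y\varphi(2x)$, respectively. So $F$ is bounded below on every halfline. But $\varphi(t)=e^{\omega_0t+o(t)}$, so $F\to-\infty$ along $y=e^{-3\omega_0x/2}$. Again $F\notin\mathcal F$.

This proves the first assertion. If $f$ is analytic, it has degree at most three on every line, and so all its fourth derivatives vanish.

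For the converse, write $\varphi=\pi+\psi$, where $\pi$ is piecewise polynomial of degree at most three and $\psi$ is continuous and vanishes outside $(-t_0,t_0)$. Let $a(t)$ be the point of $[-t_0,t_0]$ nearest to $t$. Then $\pm\psi=G_\pm\circ a$, where $G_\pm(y)=\pm\psi(y)+((|y|-t_0)^+)^7$. Thus $\pm\varphi\in\mathcal K(3,\{t^7\},\emptyset)$, and this class lies in $\mathcal F$ because $\frac12+\frac13+\frac17<1$. ∎

## 7. Concluding remarks

(i) Lemma 4.2 offers an answer to Perold's question about quadratics. Up to degree three, once the variables are on distinct scales, a mixed monomial cannot be balanced by another mixed monomial in its variables. In degree four, $x_1x_2$ can be balanced by $x_1^2x_2^2$, which is what happens in (1.1). Polyhedrality enters through Lemma 4.1: it allows the scales to be varied independently without loss of feasibility.

(ii) Theorem 3.4 concerns whole classes. A particular function may lie in $\mathcal F$ although its rates violate the conditions. The theorem also does not subsume Perold's class, which contains concave and coercive functions of irregular growth, or existence results based on recession conditions such as [3, 19].

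(iii) Theorems 6.4 and 6.5 classify the additive classes generated by univariate polynomials and by signed powers. We do not have a classification for arbitrary multivariate polynomials or arbitrary tame functions.

## References

[1] V.G. Andronov, E.G. Belousov and V.M. Shironin, "On solvability of the problem of polynomial programming" (in Russian), *Izvestija Akademii Nauk SSSR, Tekhnicheskaja Kibernetika* 4 (1982) 194–197.

[2] E.G. Belousov and D. Klatte, "A Frank–Wolfe type theorem for convex polynomial programs", *Computational Optimization and Applications* 22 (2002) 37–48.

[3] D.P. Bertsekas and P. Tseng, "Set intersection theorems and existence of optimal solutions", *Mathematical Programming* 110 (2007) 287–314.

[4] D. Bienstock, A. Del Pia and R. Hildebrand, "Complexity, exactness, and rationality in polynomial optimization", arXiv:2011.08347.

[5] A. Del Pia, "A geometric characterization of unbounded integer cubic optimization problems via thin rays", arXiv:2511.02983.

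[6] S.T. Dinh, H.V. Ha and T.S. Pham, "A Frank–Wolfe type theorem for nondegenerate polynomial programs", *Mathematical Programming* 147 (2014) 519–538.

[7] L. van den Dries, *Tame topology and o-minimal structures* (Cambridge University Press, Cambridge, 1998).

[8] M. Dudík, R.E. Schapire and M. Telgarsky, "Convex analysis at infinity: an introduction to astral space", arXiv:2205.03260.

[9] B.C. Eaves, "On quadratic programming", *Management Science* 17 (1971) 698–711.

[10] M. Frank and P. Wolfe, "An algorithm for quadratic programming", *Naval Research Logistics Quarterly* 3 (1956) 95–110.

[11] M. Gopalkrishnan, E. Miller and A. Shiu, "A geometric approach to the global attractor conjecture", *SIAM Journal on Applied Dynamical Systems* 13 (2014) 758–797.

[12] W.M. Hirsch and A.J. Hoffman, "Extreme varieties, concave functions, and the fixed charge problem", *Communications on Pure and Applied Mathematics* 14 (1961) 355–369.

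[13] D. Klatte, "On a Frank–Wolfe type theorem in cubic optimization", *Optimization* 68 (2019) 539–547.

[14] B. Kummer, "Globale Stabilität quadratischer Optimierungsprobleme", *Wissenschaftliche Zeitschrift der Humboldt-Universität zu Berlin, Math.-Nat. Reihe* 26 (1977) 565–569.

[15] J.H. Lee, X. Li and T.S. Pham, "An extension of the Frank–Wolfe theorem", arXiv:2612.08692.

[16] Z.-Q. Luo and S. Zhang, "On extensions of the Frank–Wolfe theorems", *Computational Optimization and Applications* 13 (1999) 87–110.

[17] J.E. Martínez-Legaz, D. Noll and W. Sosa, "Non-polyhedral extensions of the Frank-and-Wolfe theorem", arXiv:1805.03451.

[18] R. O'Neil, "Fractional integration in Orlicz spaces. I", *Transactions of the American Mathematical Society* 115 (1965) 300–328.

[19] A.E. Ozdaglar and P. Tseng, "Existence of global minima for constrained optimization", *Journal of Optimization Theory and Applications* 128 (2006) 523–546.

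[20] A.F. Perold, "A generalization of the Frank–Wolfe theorem", *Mathematical Programming* 18 (1980) 215–227.

[21] H. Schulz, "Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms", *Indiana University Mathematics Journal* 40 (1991) 1267–1275.

[22] A.J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function", *Journal of the American Mathematical Society* 9 (1996) 1051–1094.
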